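\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{A Short Derivation of the Age of Information Distribution under Multi-Threshold Server Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the discrete-time generate-at-will status update system in which a single source sends one packet at a time, without preemption, and compares the age of information (AoI) with a set of thresholds to decide when to transmit and on which of $J$ servers. For discrete phase-type service times, Akar, Cosandal and Ulukus obtained the steady-state AoI distribution by matching AoI cycles with the runs of a multi-regime absorbing Markov chain. We give a simpler proof, based on the fact that the AoI equals $n$ exactly when the monitor holds a packet generated $n$ slots earlier. This fact is an exact finite-time identity, and averaging it gives the distribution. No absorbing chain, renewal-reward theorem or Palm calculus is needed. The proof covers independent service times with arbitrary distributions of finite mean, and it identifies the steady-state distribution whenever that distribution exists. For phase-type service times, a direct multiplication turns the answer into the original matrix formulas.
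\end{abstract}

\section{Introduction}
A remote monitor that follows a source through time-stamped packets always has a somewhat outdated view of it. The age of information (AoI) measures this staleness as the current time minus the time stamp of the newest delivered packet \cite{kaul,survey}. Costs such as age violation probabilities depend on the whole distribution of the AoI, and cannot be computed from its mean.

A generate-at-will (GAW) source chooses its own sampling times, and may gain by waiting after a fast delivery \cite{sun}. If several servers with different speeds and prices are available, it can also let the current AoI decide which server to use. Akar, Cosandal and Ulukus \cite{acu} analyzed such multi-threshold policies in discrete time, for $J$ servers with discrete phase-type (DPH) service times. Their main result \cite[Theorems~2 and~3]{acu} states that the steady-state probability of age $n$ is proportional to the probability that a certain multi-regime absorbing Markov chain (MR-AMC) is in its second stage at time $n$. The chain is started from the stationary vector of a $J\times J$ matrix of its own absorption probabilities.

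The proof in \cite{acu} has three parts. It develops the transient analysis of MR-AMCs, derives and checks the fixed-point equation for the initial vector, and finally passes from one AoI cycle to the steady state by dividing by the mean cycle length. AoI cycles are dependent, because the service time that ends one cycle is the initial age of the next. The last part therefore rests implicitly on a Markov renewal-reward theorem or on Palm inversion.

In this paper, we look at a single slot rather than at a cycle. The AoI in slot $k$ equals $n$ if and only if a packet was generated in slot $k-n$ and is the one held by the monitor $n$ slots later. Hence, for $1\le n\le k$,
\begin{align}
\Pr(\Delta_k=n)=\sum_{j=1}^J u_j(k-n)\,g_j(n). \label{eq:key}
\end{align}
Here $u_j(t)$ is the probability that a packet is generated in slot $t$ on server $j$, and $g_j(n)$ is the probability that such a packet is held by the monitor at age $n$. The latter involves only two service times. Averaging \eqref{eq:key} over $k$ replaces $u_j$ by the frequency with which server $j$ is used, and these frequencies are found by counting packets.

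The paper makes the following contributions:
\begin{itemize}
\item We derive the AoI distribution and the server frequencies from \eqref{eq:key}, for independent service times with finite means (Theorem~\ref{thm:main}). The only analytic tools are a convergent subsequence and dominated convergence for a series.
\item For DPH service times, we recover the main result of \cite{acu} for every $J$ and every choice of thresholds (Theorem~\ref{thm:matrix}). The $J\times J$ matrix of \cite{acu}, defined there by products of matrix powers and a matrix inverse, reduces to the probabilities that a service time falls between two thresholds.
\item The existence of the steady state is assumed in \cite{acu}. Without that assumption, our formula still describes every subsequential limit of the time-averaged AoI probabilities. These averages converge if the $J\times J$ matrix has a unique stationary vector.
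\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prel} recalls the objects needed to state the result of \cite{acu}. Section~\ref{sec:model} describes the system, and Section~\ref{sec:analysis} states the two theorems. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}. The proofs are in the appendices.

\section{Related Work}
\label{sec:related}
Server selection for minimum average AoI is studied in \cite{lee,atasayar}. The model considered here comes from \cite{acu} and its two-server predecessor \cite{asilomar}, which build on the absorbing chain method of \cite{gamgam}. Two ideas that we use belong to that line of work: following a tagged packet from its generation until the next delivery, and describing the server shares by a fixed-point equation. Multi-regime chains have since been applied to preemption \cite{preempt} and to server selection with buffering \cite{telek}. For the Erlang loss system, \cite[Lemma~1]{erlang} makes the step from one cycle to the steady state explicit by means of Palm inversion.

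The closest general result is the formula of Inoue, Masuyama, Takine and Tanaka \cite{inoue}, which writes the AoI density as the update rate times the difference between the distribution functions of the delay and of the peak AoI. A discrete-time version is given in \cite{kosta}. Our expression \eqref{eq:pmf} has this form, and we do not claim the form as new. To apply \cite{inoue}, one must first establish that the update rate and the empirical distributions of delay and peak AoI converge. The Palm approach of \cite{kesidis,rizk} starts instead from a stationary version of the system. The proof below needs neither preparation.

Identity \eqref{eq:key} is modeled on the decomposition by the last renewal in elementary renewal theory \cite[Ch.~XIII]{feller}. For periodic sampling, the transient AoI distribution is likewise read off from generation times in \cite{gauss}. Obtaining an invariant vector as a limit point of time averages is the classical device of Krylov and Bogolyubov. Our contribution is to show that these elementary steps suffice for the entire result of \cite{acu}. None of the cited results is used in the proofs.

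\section{Preliminaries}
\label{sec:prel}
\subsection{Notation}
Vectors and matrices are set in bold. We write $\bm{I}$ for an identity matrix, $\bm{1}$ for a column of ones, $\diag(\cdot)$ for a block-diagonal matrix, and $x^+=\max(x,0)$. Empty sums are zero and empty matrix products are $\bm{I}$. A stationary vector of a stochastic matrix $\bm{P}$ is a probability row vector $\bm{\kappa}$ with $\bm{\kappa}=\bm{\kappa}\bm{P}$. The next two subsections are needed only for Theorem~\ref{thm:matrix}.

\subsection{Discrete Phase-type Distribution}
Let $\bm{\alpha}$ be a probability row vector, let $\bm{D}$ be a sub-stochastic matrix with spectral radius below one, and put $\bm{d}=\bm{1}-\bm{D}\bm{1}$. We write $S\sim\text{DPH}(\bm{\alpha},\bm{D})$ if, for $n\ge0$,
\begin{align}
\Pr(S>n)=\bm{\alpha}\bm{D}^n\bm{1},\quad
\Pr(S=n+1)=\bm{\alpha}\bm{D}^{n}\bm{d}. \label{eq:dph}
\end{align}

\subsection{Multi-regime Absorbing Markov Chains}
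Fix integers $0=\tau_0\le\tau_1\le\dots\le\tau_{I-1}$, and put $\tau_I=\infty$ and $\delta_i=\tau_i-\tau_{i-1}$. Regime $i$ is the set of times $n$ with $\tau_{i-1}\le n<\tau_i$. For such $n$, the step of an MR-AMC from time $n$ to time $n+1$ uses a matrix $\bm{A}(n)=\bm{A}_i$ among the transient states, and a matrix $\bm{B}(n)=\bm{B}_i$ from transient to absorbing states.

The row vector $\bm{x}_n$ of transient state probabilities thus satisfies $\bm{x}_{n+1}=\bm{x}_n\bm{A}(n)$. Starting from $\bm{x}_0=\bm{\beta}$ and collecting equal factors gives, for $n$ in regime $i$,
\begin{align}
\bm{x}_n=\bm{\beta}_i\bm{A}_i^{n-\tau_{i-1}},\quad
\bm{\beta}_i=\bm{\beta}\bm{A}_1^{\delta_1}\cdots\bm{A}_{i-1}^{\delta_{i-1}}. \label{eq:xn}
\end{align}
Absorption by time $n$ has probability $1-\bm{x}_n\bm{1}$. The absorption probabilities in the step from $n$ to $n+1$ form the vector $\bm{x}_n\bm{B}(n)$, whose sum over regime $i$ is $\bm{\beta}_i(\sum_{0\le m<\delta_i}\bm{A}_i^m)\bm{B}_i$. For $i=I$, the sum in parentheses is $(\bm{I}-\bm{A}_I)^{-1}$, provided that $\bm{A}_I$ has spectral radius below one. These formulas are the content of \cite[Theorem~1]{acu}. The total absorption probabilities are $\bm{\beta}\bm{\Psi}$, where
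\begin{align}
\bm{\Psi}=\sum_{n\ge0}\bm{A}(0)\cdots\bm{A}(n-1)\bm{B}(n). \label{eq:psi}
\end{align}
Grouped by regimes, this is the matrix in \cite[Eq.~(31)]{acu}.

\section{System Model}
\label{sec:model}
A source sends packets to a monitor in slots $k=0,1,\ldots$, using servers $1,\ldots,J$. At most one packet is in service at any time, and service is never interrupted. A packet placed on server $j$ incurs a cost $c_j$. Its service time is drawn independently of the past from the law of a positive integer random variable $S_j$ with $\E[S_j]<\infty$. A packet generated in slot $t$ with service time $s$ is delivered at the start of slot $t+s$. The monitor \emph{holds} the packet delivered most recently, and the AoI $\Delta_k$ is $k$ minus the time stamp of that packet.

The policy is given by integer thresholds
\[
1\le\tau_1\le\tau_2<\dots<\tau_J<\tau_{J+1}=\infty .
\]
The source acts in slot $k$ after any delivery in that slot. It does nothing if a packet is still in service or if $\Delta_k<\tau_1$. Otherwise, it generates a packet and places it on server $r(\Delta_k)$, where
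\begin{align}
r(s)=\begin{cases}1,& s\le\tau_2,\\ j,& \tau_j<s\le\tau_{j+1},\ j\ge2.\end{cases} \label{eq:r}
\end{align}
The initial state is arbitrary. The monitor starts with a packet with a negative time stamp, and a newer packet with a negative time stamp may be in service, with a finite remaining time.

The quantities of interest are the steady-state probability mass function (pmf)
\begin{align}
p_\Delta(n)=\lim_{k\to\infty}\Pr(\Delta_k=n),\quad n\ge1, \label{eq:steady}
\end{align}
and the long-run number $f_j$ of packets per slot placed on server $j$. They determine the AoI cost $C_A=\sum_n\varphi(n)p_\Delta(n)$ for a penalty function $\varphi$, and the transmission cost $C_T=\sum_jc_jf_j$. In \cite{acu}, these limits are taken to exist and the system is assumed to be ergodic.

We work with averages that are always defined. Let $\bm{u}(t)$ be the row vector whose entry $u_j(t)$ is the probability that a packet is generated in slot $t$ on server $j$, and put
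\begin{align}
\bm{f}^{(K)}=\frac1K\sum_{t=0}^{K-1}\bm{u}(t),\quad
p^{(K)}(n)=\frac1K\sum_{k=0}^{K-1}\Pr(\Delta_k=n). \label{eq:averages}
\end{align}
The sequence $\bm{f}^{(K)}$ lies in $[0,1]^J$, so it has a limit point. Under the assumptions of \cite{acu}, it converges to $(f_1,\ldots,f_J)$ by bounded convergence.

\section{Analytical Model}
\label{sec:analysis}
Tag a packet generated in slot $t$ on server $j$, and let $S$ be its service time. It is delivered in slot $t+S$, when the AoI becomes $S$. If $S\ge\tau_1$, the next packet is generated at once, on server $r(S)$. If $S<\tau_1$, it is generated when the AoI reaches $\tau_1$, on server $1=r(S)$. In both cases, this \emph{successor} uses server $r(S)$ and is generated in slot $t+G$, where
\[
G=\max(S,\tau_1).
\]
Let $S'$ be the service time of the successor. Then the monitor holds the tagged packet in slot $t+n$ if and only if
\begin{align}
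S\le n<G+S'. \label{eq:held}
\end{align}
The joint law of $(S,S')$ depends only on $j$, and we denote it by $\Pr_j$, with expectation $\E_j$. The event \eqref{eq:held} has probability
\begin{align}
g_j(n)=\sum_{s=1}^{n}\Pr(S_j=s)\Pr\big(S_{r(s)}>n-\max(s,\tau_1)\big), \label{eq:g}
\end{align}
and the successor uses server $l$ with probability
\begin{align}
P_{j,l}=\Pr(r(S_j)=l). \label{eq:P}
\end{align}
That is, $P_{j,1}=\Pr(S_j\le\tau_2)$ and $P_{j,l}=\Pr(\tau_l<S_j\le\tau_{l+1})$ for $l\ge2$. The matrix $\bm{P}$ is stochastic by its definition.

\begin{theorem}
\label{thm:main}
In the system of Section~\ref{sec:model}, with service times of finite mean and any initial state, let $\bm{f}$ be a limit point of $\bm{f}^{(K)}$. Then $\bm{f}=\lambda\bm{\kappa}$, where $\bm{\kappa}$ is a stationary vector of $\bm{P}$ and
\begin{align}
\frac1\lambda=\sum_{j=1}^J\kappa_j\,\E[\max(S_j,\tau_1)]. \label{eq:lambda}
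\end{align}
Along any subsequence on which $\bm{f}^{(K)}\to\bm{f}$, and for all $n\ge1$,
\begin{align}
p^{(K)}(n)\ \longrightarrow\ p(n):=\lambda\sum_{j=1}^J\kappa_j\,g_j(n), \label{eq:pmf}
\end{align}
and $p$ is a pmf. In particular, $p_\Delta=p$ whenever the limit \eqref{eq:steady} exists. If $\bm{P}$ has only one stationary vector, then the full sequences $\bm{f}^{(K)}$ and $p^{(K)}(n)$ converge, and their limits do not depend on the initial state.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Note that $\kappa_j=f_j/\sum_lf_l$ is the share of packets that use server $j$, which is also its meaning in \cite{acu}.

We now state the result in the form given in \cite{acu}. Suppose that $S_j\sim\text{DPH}(\bm{\alpha}_j,\bm{D}_j)$ has $M_j$ phases, and let $\bm{d}_j=\bm{1}-\bm{D}_j\bm{1}$. Put $\bm{D}=\diag(\bm{D}_1,\ldots,\bm{D}_J)$, and let $\bm{d}$ be the column obtained by stacking $\bm{d}_1,\ldots,\bm{d}_J$. Let $\hat{\bm{\alpha}}_j$ be the row vector of length $M_1+\dots+M_J$ with $\bm{\alpha}_j$ in block $j$ and zeros elsewhere. The MR-AMC of \cite[Eqs.~(26)--(28)]{acu} has $I=J+1$ regimes, delimited by the policy thresholds, and its matrices are
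\begin{align}
\bm{A}_i&=\begin{pmatrix}\bm{D}&\bm{d}\,\hat{\bm{\alpha}}_{\max(i-1,1)}\\ \bm{0}&\bm{W}_i\end{pmatrix},\quad
\bm{B}_i=\begin{pmatrix}\bm{0}\\ \bm{V}_i\end{pmatrix}, \label{eq:AB}\\
\bm{W}_i&=\diag(\bm{D}_1,\ldots,\bm{D}_{i-1},\bm{I},\ldots,\bm{I}), \nonumber\\
\bm{V}_i&=\diag(\bm{d}_1,\ldots,\bm{d}_{i-1},\bm{0},\ldots,\bm{0}). \nonumber
\end{align}
Here $\bm{W}_i$ and $\bm{V}_i$ have $J$ diagonal blocks each. The matrix $\bm{A}_I$ is block triangular with the $\bm{D}_j$ on its diagonal, so its spectral radius is below one. Let $\bm{\Gamma}$ be the matrix whose $j$th row is $(\hat{\bm{\alpha}}_j\ \ \bm{0})$; it is called $\bm{A}$ in \cite{acu}. Finally, let $\bm{h}$ be the column that is zero on the first half of the transient states and one on the second half.\footnote{We correct two index misprints. In \cite[Theorem~3]{acu}, $\bm{h}$ is said to end in $M_1+M_2$ ones, which is the case $J=2$; the set $\mathcal{C}$ in that theorem is the whole second half. In \cite[Eq.~(17)]{acu}, the exponent $\delta_i$ should be $\delta_{i-1}$, as in \eqref{eq:xn}.}

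\begin{theorem}
\label{thm:matrix}
For DPH service times, $\bm{\Gamma}\bm{\Psi}=\bm{P}$. Hence $\bm{\Gamma}\bm{\Psi}$ is stochastic, and the vector $\bm{\kappa}$ of Theorem~\ref{thm:main} satisfies
\begin{align}
\bm{\kappa}=\bm{\kappa}\bm{\Gamma}\bm{\Psi},\quad \bm{\kappa}\bm{1}=1. \label{eq:fixed}
\end{align}
With the initial vector $\bm{\beta}=\bm{\kappa}\bm{\Gamma}$, the pmf in \eqref{eq:pmf} is
\begin{align}
p(n)=\lambda\,\bm{x}_n\bm{h}=\lambda\,\bm{\beta}_i\bm{A}_i^{n-\tau_{i-1}}\bm{h} \label{eq:matrixpmf}
\end{align}
for $n\ge1$ in regime $i$. It equals $p_\Delta(n)$ whenever the limit \eqref{eq:steady} exists.
\end{theorem}

Appendix~\ref{app:matrix} contains the proof, which only multiplies out the matrices. Equations \eqref{eq:fixed} and \eqref{eq:matrixpmf} are Theorems~2 and~3 of \cite{acu}, with the proportionality constant given explicitly by \eqref{eq:lambda}.

When the limits defining them exist, the two costs follow at once. For $\varphi\ge0$, or for $\varphi$ absolutely summable against $p$,
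\begin{align}
C_A=\lambda\sum_{j=1}^J\kappa_j\,\E_j\Bigg[\sum_{n=S}^{G+S'-1}\!\varphi(n)\Bigg],\quad
C_T=\lambda\sum_{j=1}^Jc_j\kappa_j .
\end{align}
Moreover, $g_j(n)=\Pr(S_j\le n)$ for $n<\tau_1$. The waiting probability $p_W=\sum_{n<\tau_1}p(n)$ is therefore
\[
p_W=\lambda\sum_j\kappa_j\E[(\tau_1-S_j)^+]=1-\lambda\sum_j\kappa_j\E[S_j].
\]
This gives $f_j=(1-p_W)\kappa_j/\sum_l\kappa_l\E[S_l]$, which is \cite[Eq.~(37)]{acu}.

\section{Numerical Examples}
\label{sec:examples}
The first example can be worked by hand. Take $J=2$ and $\tau_1=\tau_2=2$, with $\Pr(S_1=s)=2^{-s}$ for $s\ge1$ and $S_2\equiv1$. Then
\[
\bm{P}=\begin{pmatrix}3/4&1/4\\1&0\end{pmatrix},\quad
\bm{\kappa}=\Big(\frac45,\frac15\Big),\quad
\frac1\lambda=\frac45\cdot\frac52+\frac15\cdot2=\frac{12}5 .
\]
By \eqref{eq:g}, $g_1(1)=1/2$, $g_1(2)=3/4$ and $g_2(1)=g_2(2)=1$, while $g_1(n)=g_2(n)=2^{2-n}$ for $n\ge3$. Hence
\[
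p(1)=\frac14,\quad p(2)=\frac13,\quad p(n)=\frac53\,2^{-n}\ \ (n\ge3).
\]
These values sum to one, the mean AoI is $31/12$, and the transmission cost is $c_1/3+c_2/12$.

The next two examples, both of DPH type, explain the qualifications in Theorem~\ref{thm:main}. For $J=1$, $\tau_1=1$ and $S_1\equiv2$, the AoI eventually alternates between $2$ and $3$. From a deterministic initial state the limit \eqref{eq:steady} does not exist, but \eqref{eq:pmf} correctly gives $p(2)=p(3)=1/2$. For $J=2$, $\tau_1=1$, $\tau_2=2$, $S_1\equiv1$ and $S_2\equiv3$, we have $\bm{P}=\bm{I}$. The source never leaves the server it uses first, so $\bm{\kappa}$ depends on the initial state.

\section{Conclusions}
\label{sec:conclusions}
For multi-threshold server selection with independent service times of finite mean, the AoI distribution follows from averaging one finite-time identity and counting packets. The resulting formula is the steady-state pmf whenever that pmf exists. Phase-type structure plays no part in the probabilistic argument. Its role is to put the answer in the matrix-geometric form of \cite{acu}, which remains convenient for computing moments and tails.

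\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
All limits in $K$ are taken along a subsequence on which $\bm{f}^{(K)}\to\bm{f}$. Let $\bm{g}(n)$ be the column with entries $g_j(n)$.

\emph{Server frequencies.} List the packets generated in slots $0,\ldots,K-1$, and also list their successors. The second list is the first one shifted by one packet, so the numbers of server-$l$ packets in the two lists differ by at most one. By \eqref{eq:P}, the expectations of these numbers are the $l$th entries of $K\bm{f}^{(K)}$ and $K\bm{f}^{(K)}\bm{P}$. Dividing by $K$ gives $\bm{f}=\bm{f}\bm{P}$.

\emph{Age distribution.} Let $1\le n\le k$. We have $\Delta_k=n$ if and only if a packet is generated in slot $k-n$ and satisfies \eqref{eq:held}. Conditioning on its server gives $\Pr(\Delta_k=n)=\bm{u}(k-n)\bm{g}(n)$, which is \eqref{eq:key}. Therefore,
\begin{align}
\frac1K\sum_{k=n}^{K-1}\Pr(\Delta_k=n)
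=\Bigg(\frac1K\sum_{t=0}^{K-1-n}\bm{u}(t)\Bigg)\bm{g}(n). \label{eq:avg}
\end{align}
Each of these two sums lacks at most $n$ bounded terms of the corresponding sum in \eqref{eq:averages}. Hence $p^{(K)}(n)\to\bm{f}\bm{g}(n)$.

\emph{Normalization.} Sum \eqref{eq:avg} over $n\ge1$. The left side becomes $\frac1K\sum_{k<K}\Pr(\Delta_k\le k)$. This tends to one, since $\Delta_k\le k$ from the first delivery of a packet with a nonnegative time stamp onwards. The $n$th term on the right is at most $\sum_jg_j(n)$, and $\sum_ng_j(n)=\E_j[G+S'-S]<\infty$ by \eqref{eq:held}. Dominated convergence yields
\begin{align}
1=\sum_{n\ge1}\bm{f}\bm{g}(n)=\sum_jf_j\,\E_j[G+S'-S]=\sum_jf_j\,\E_j[G]. \label{eq:norm}
\end{align}
The last equality holds because $\sum_jf_j\E_j[S']=\sum_l(\bm{f}\bm{P})_l\,\E[S_l]$ and $\bm{f}\bm{P}=\bm{f}$. Thus $\lambda=\bm{f}\bm{1}$ is positive, $\bm{\kappa}=\bm{f}/\lambda$ is a stationary vector of $\bm{P}$, and \eqref{eq:norm} shows both that $p$ is a pmf and that \eqref{eq:lambda} holds.

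If the limit \eqref{eq:steady} exists, the averages $p^{(K)}(n)$ have the same limit, so $p_\Delta=p$. If $\bm{P}$ has only one stationary vector, then \eqref{eq:lambda} leaves the bounded sequence $\bm{f}^{(K)}$ only one possible limit point, the same for every initial state. The full sequence then converges, and so does $p^{(K)}(n)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:matrix}}
\label{app:matrix}
By linearity, \eqref{eq:xn} and Theorem~\ref{thm:main}, it suffices to take $\bm{\beta}=(\hat{\bm{\alpha}}_j\ \ \bm{0})$ and to show that $\bm{x}_n\bm{h}=g_j(n)$ and $(\bm{\beta}\bm{\Psi})_l=P_{j,l}$.

For $n$ in regime $i$, we have $\max(i-1,1)=r(n+1)$, and $l\le i-1$ if and only if $n\ge\tau_l$. By \eqref{eq:AB}, the first half of $\bm{x}_n$ is $\hat{\bm{\alpha}}_j\bm{D}^n$. By \eqref{eq:dph}, the step from $s-1$ to $s$ thus adds the term $\Pr(S_j=s)\bm{\alpha}_l$ to block $l=r(s)$ of the second half. This term stays fixed until time $\max(s,\tau_l)$. From then on, $\bm{A}(n)$ multiplies it by $\bm{D}_l$, and $\bm{B}(n)$ maps it through $\bm{d}_l$ to absorbing state $l$.

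Since either $l=1$ or $s>\tau_l\ge\tau_1$, the time $\max(s,\tau_l)$ equals $\bar{s}:=\max(s,\tau_1)$. Summing over $s$ and using \eqref{eq:dph} and \eqref{eq:g},
\begin{align*}
\bm{x}_n\bm{h}=\sum_{s=1}^n\Pr(S_j=s)\,\bm{\alpha}_{r(s)}\bm{D}_{r(s)}^{(n-\bar{s})^+}\bm{1}=g_j(n).
\end{align*}
Similarly, $\bm{\beta}\bm{\Psi}=\sum_n\bm{x}_n\bm{B}(n)$ by \eqref{eq:psi}, so
\begin{align*}
(\bm{\beta}\bm{\Psi})_l=\sum_{s:\,r(s)=l}\Pr(S_j=s)\sum_{n\ge\bar{s}}\bm{\alpha}_l\bm{D}_l^{\,n-\bar{s}}\bm{d}_l=P_{j,l},
\end{align*}
because the inner sum is $\sum_{m\ge1}\Pr(S_l=m)=1$. \hfill$\blacksquare$

\end{document}
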